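# Limits of flat-histogram control in self-adjusted mixture sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adjusted mixture sampling moves one walker among several distributions and steers the visit counts toward prescribed proportions. Tight steering has been observed to bias the within-distribution averages. We determine how tight it can be. Let $b$ be the root mean square deviation of the counts from their targets over $n$ iterations. First, we prove a lower bound for every rule that uses only labels and density values. Take any problem with unequal distributions and, for example, lazy reversible kernels. We adjoin one binary coordinate, which changes neither the densities nor the original dynamics. For most values of a parameter unknown to the rule, some average then has error at least $\exp(-Cb^2)$ once $n\ge\exp(3Cb^2)$. Second, under uniform mixing conditions and a known bound on the free energies, we construct a rule with error $O\{\exp(-cb^2)+n^{-1/2}\}$. With $b$ of order $\sqrt{\log n}$, it retains the asymptotic variances of ideally weighted sampling for expectations and of the optimal binary recursion for free energies. No smaller order of $b$ can guarantee root-$n$ averages. For comparison, on a four-state example the usual recursion with gain $t^{-\beta}$, $0\le\beta<1$, needs $b$ of order at least $n^{1/4}$.

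**Key words and phrases.** Adaptive Markov chain Monte Carlo; Flat histogram; Free energy; Lower bound; Serial tempering; Stochastic approximation; Wang–Landau algorithm.

## 1 Introduction

Let $P_1,\ldots,P_m$ be distributions on a standard Borel space $\mathcal X$, with
$$\mathrm dP_j=\frac{q_j(x)}{Z_j}\,\mathrm d\mu,\qquad j=1,\ldots,m.$$
The functions $q_j$ can be evaluated, whereas the free energies $\zeta_j^*=\log(Z_j/Z_1)$ are unknown. For each $j$, a Markov kernel $\Psi_j$ with stationary distribution $P_j$ is given. Serial tempering (Geyer & Thompson 1995) and its adaptive versions repeatedly select a label $L_t$ and then move the state by $\Psi_{L_t}$.

Two things are asked of such a sampler. The number $n_j$ of draws with label $j$ should be close to $n\pi_j$, for fixed positive proportions $\pi_j$. In addition, the average $\tilde E_j(\phi)$ of a function $\phi$ over these draws should estimate $E_j(\phi)=\int\phi\,\mathrm dP_j$ at the rate $n^{-1/2}$. Tan (2017, Section 4) formulates these requirements as Assumptions (A1) and (A2), and leaves the rate in (A1) unspecified.

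Tan derives the stochastic approximation gain, of order $1/t$, that minimizes the variance of online free energy estimates. His experiments on the Potts model (Section 7.1.2) then suggest that the two requirements conflict. A larger gain or a flat-histogram schedule holds the proportions closer to their targets than the optimal gain does, but the estimated expectations become biased. It is natural to ask whether the conflict belongs to these schemes or to every scheme.

Existing work treats the two sides separately. Convergence of algorithms of Wang–Landau (2001) type with decreasing gains is established by Liang et al. (2007), Atchadé & Liu (2010) and Fort et al. (2015). Jacob & Ryder (2014) show that a fixed gain can drive the proportions to their targets. Feedback on visit counts also appears in the visit control of Predescu et al. (2021), the self-repellent walks of Doshi et al. (2023), and the self-balancing sampler of McNulty & Raban (2026), who weigh convergence against predictability. On the other side, a fixed gain is known to cause bias in non-adiabatic metadynamics (Jourdain et al. 2019) and in stochastic approximation with Markov noise (Huo et al. 2023). We know of no earlier bound relating flatness to the error of $\tilde E_j(\phi)$ for arbitrary rules.

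This article gives such a bound and a rule that attains it, up to constants in the exponent. In Section 3 we show by example that the usual recursion pays an error of order at least $b^{-2}$ for holding the counts within $b$ of their targets. In Section 4 we show that no rule based on labels and density values can guarantee an error below $\exp(-Cb^2)$. In Section 5 we attain $\exp(-cb^2)$, apart from ordinary sampling error, for uniformly mixing problems. In this setting, the best accuracy of the proportions compatible with (A2) is therefore $\sqrt{\log n}/n$, in root mean square over the run. All proofs are in the Appendix.

## 2 Label rules, flatness and error

At iteration $t$, a label $L_t$ is selected and $X_t$ is drawn from $\Psi_{L_t}(X_{t-1},\cdot)$. A *label rule* is any way, possibly randomized, of selecting $L_t$ from the earlier labels and the values $q_j(X_s)$, $s<t$, $j=1,\ldots,m$.

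The main example is the global jump with weights $\zeta=(\zeta_1,\ldots,\zeta_m)$, which selects $j$ with probability proportional to
$$\pi_j\mathrm e^{-\zeta_j}q_j(X_{t-1}).\tag{1}$$
For fixed $\zeta$, the pair $(L_t,X_t)$ is a Markov chain. Its stationary distribution $p(\cdot;\zeta)$ gives label $j$ probability proportional to $\pi_j\mathrm e^{\zeta_j^*-\zeta_j}$, and has $X\sim P_j$ given $L=j$. We call the chain with $\zeta=\zeta^*$ the *ideal chain*.

Global or local jumps combined with any of Tan's binary, global or local updates are label rules. So are flat-histogram schedules, deterministic schedules, and schemes that recompute $\zeta$ by weighted histogram analysis.

Let $H_t$ be the vector of count deviations $n_j-t\pi_j$ after $t$ iterations, and $|H_t|$ its Euclidean norm. We measure flatness and error by
$$b_n^2=\frac1n\sum_{t=1}^n|H_t|^2,\qquad e_n(\phi)=\max_j\Big|\frac1n\sum_{t=1}^n1\{L_t=j\}\{\phi(X_t)-E_j(\phi)\}\Big|.$$
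The $j$th term in $e_n(\phi)$ equals $(n_j/n)|\tilde E_j(\phi)-E_j(\phi)|$. Hence (A2) implies $e_n(\phi)=O_p(n^{-1/2})$. Flatness has to be measured along the run, because $H_n$ alone can be kept bounded by running the $m$ kernels one after another.

## 3 Stochastic approximation

The binary recursion uses the global jump and, after iteration $t$, adds $\gamma_t/\pi_j$ to $\zeta_j$ for $j=L_t$. Tan's optimal gain is $\gamma_t=1/t$. Slower decay is the usual way to tighten the control.

Consider $m=2$, $\pi_1=\pi_2=1/2$, and four states $(x,z)\in\{-1,1\}^2$. Put $\sigma_1=-1$, $\sigma_2=1$ and $q_j(x,z)=1+\sigma_jx/2$. From $(x,z)$, the kernel $\Psi_j$ draws independent signs $x'$ and $z'$ with means $\sigma_j/2$ and $(x-\sigma_j/2)/3$. It leaves $P_j$ invariant and reaches it exactly in two steps.

**Theorem 1.** In this example, run the binary recursion from any initial value with $\gamma_t=\gamma t^{-\beta}$, where $0<\gamma\le1$ and $0\le\beta<1$. There is an absolute constant $c>0$ such that, for all sufficiently large $n$,
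$$E(b_n^2)\ge c\sqrt n\qquad\text{or}\qquad E\{e_n(z)\}\ge c/E(b_n^2).$$

In particular, a mean error of order $n^{-1/2}$ forces $E(b_n^2)$ to be of order at least $\sqrt n$. The effect seen in Tan's experiments thus occurs even with very rapidly mixing kernels.

## 4 A lower bound for all label rules

The coordinate $z$ above records whether the state was typical of $P_j$ when $\Psi_j$ was applied. We now attach a similar record, with a longer memory, to a general problem. The following condition is used.

**(L)** There are bounded functions $f(x)$ and $\psi_j(x,x')$ such that $E_1(f),\ldots,E_m(f)$ are not all equal and, for each $j$,
$$\int\psi_j(x,x')\,\Psi_j(x,\mathrm dx')=f(x)-\Psi_jf(x)\quad\text{for all }x,\tag{2}$$
$$E\{\psi_j(X,X')\mid X'\}=0\quad\text{when }X\sim P_j,\ X'\sim\Psi_j(X,\cdot).\tag{3}$$

If the $P_j$ are not all equal, some bounded $f$ has unequal means. A suitable $\psi_j$ then exists in each of the following cases.

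- Suppose that $\Psi_j$ is reversible, and either has holding probability bounded away from zero or is uniformly ergodic. Then $g=(I+\Psi_j)^{-1}f$ is bounded. Take $\psi_j(x,x')=g(x)-\Psi_jg(x')$.
- Suppose that $\Psi_j(x,\cdot)\ge\epsilon P_j$ for all $x$ and some $\epsilon>0$. Take $\psi_j(x,x')$ to be $f(x)-\Psi_jf(x)$ times the density of $P_j$ with respect to $\Psi_j(x,\cdot)$ at $x'$.

Write $a_j=E_j(f)$. By shifting $f$, and scaling $f$ and $\psi_j$ together, we arrange that
$$|f|\le\tfrac12,\qquad|\psi_j|\le\tfrac12,\qquad\sum_j\pi_ja_j=0,\qquad\sum_ja_j^2\le1.\tag{4}$$

For $\rho\in[0,1/2]$, define an *augmented problem* on $\mathcal X\times\{-1,1\}$, with densities $q_j(x,z)=q_j(x)$ and the following kernels.

*Augmented Markov move with label $j$:*

- Draw $x'\sim\Psi_j(x,\cdot)$.
- With probability $\rho$, keep $z$. Otherwise replace it by a random sign with mean $\psi_j(x,x')$.

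By (3), this move preserves the product of $P_j$ and the uniform distribution of $z$. The augmented problem is therefore a valid sampling problem, with the same free energies and with $E_j(z)=0$. A label rule cannot distinguish it from the original problem.

**Theorem 2.** Assume (L) and let $\delta>0$. There is a constant $C$ with the following property. Draw $\rho$ uniformly from $[0,1/2]$, and run any label rule, chosen independently of $\rho$, on the augmented problem from any fixed initial state. Then for all $b\ge1$ and $n\ge\exp(3Cb^2)$,
$$P\Big[b_n\le b\ \text{ and }\ \max\{e_n(f),e_n(z)\}\le\exp(-Cb^2)\Big]\le\delta.$$

**Corollary 1.** Assume (L), and suppose that a label rule satisfies $b_n^2/\log n\to0$ in probability on the original problem. Then for almost every $\rho$ and every $\eta>0$, the sequence $n^\eta\max\{e_n(f),e_n(z)\}$ is not bounded in probability on the augmented problem. In particular, (A2) fails.

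We add three comments. First, the bound applies to each original problem separately. The proof even allows the rule to observe $x$ and to know the original kernels and free energies. Only $z$ and $\rho$ are withheld.

Second, the mechanism is as follows. Unless the averages of $f$ are already wrong, the value written to $z$ is positively correlated with the count deviation at the time of writing, whatever the rule does. If the counts stay within $b$, much of this correlation must be removed within $O(b^2)$ further iterations. Only the later labels can remove it, and in doing so they become correlated with what remains of the record.

Third, the theorem concerns one walker and the plain averages $\tilde E_j$. It does not restrict methods that keep one walker for each distribution.

## 5 Delayed adjustment

To attain the bound, we modify the usual adjustment in two ways. Weights are changed only at visits to label 1, and they are computed from old information. The first device is related to the tours of Geyer & Thompson (1995) and to adaptation at regeneration times (Gilks et al. 1998). Here no regeneration has to be detected: the delay takes its place.

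Start with $L_0=1$, and let $0=\tau_0<\tau_1<\cdots$ be the times at which $L_t=1$. *Tour $k$* consists of the iterations $\tau_{k-1}<t\le\tau_k$. For fixed weights $\zeta$, let $T_\zeta(x,\cdot)$ be the distribution of the state at the end of a tour started at $x$.

Suppose that a number $A>\max_j|\zeta_j^*|$ is known. Let $\mathcal Z$ be the set of $\zeta$ with $\zeta_1=0$ and $\max_j|\zeta_j|\le A+1$. We assume the following.

**(U1)** For some $r$ and $\epsilon>0$, the ideal chain visits label 1 within the next $r$ iterations with probability at least $\epsilon$, from every state.

**(U2)** For some $C_0$ and $\lambda\in(0,1)$, any product of $s$ kernels $T_\zeta$, with possibly different $\zeta\in\mathcal Z$, is within total variation distance $C_0\lambda^s$ of $P_1$ from every starting state.

Each $T_\zeta$ preserves $P_1$, by (10) below. Since a tour ends with a $\Psi_1$ move, (U2) holds if $\Psi_1(x,\cdot)\ge\epsilon P_1$ for all $x$. Both conditions hold on a finite space if the ideal chain is irreducible and $\Psi_1$ has positive holding probabilities. For example, the Potts kernels in Tan (2017, Section 7.1) satisfy (L), (U1) and (U2).

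Choose a concave nondecreasing function $d$ on $[0,\infty)$, with $d(0)=0$ and $0<d(k)\le\sqrt k$ for $k\ge1$. The delay for tour $k$ is $\Delta_k=\lceil d(k)\rceil$, and we write $k'=k-\Delta_k$. Note that $k'$ is nonnegative and nondecreasing in $k$. Set $h_{0j}=\hat\zeta_{0j}=0$.

*Mixture sampling with delayed adjustment:*

- *Weights*: For tour $k$, set $\zeta_1^{[k]}=0$ and
$$\zeta_j^{[k]}=\hat\zeta_{k'j}+\Delta_k^{-1/2}\operatorname{sign}(h_{k'j}),\qquad j=2,\ldots,m.\tag{5}$$
- *Tour*: Alternate global jumps with these weights and Markov moves, until an iteration with label 1 is completed.
- *Update*: Let $N_{kj}$ be $\pi_1/\pi_j$ times the number of visits to label $j$ in the tour. Set $h_{kj}=h_{k-1,j}+N_{kj}-1$, and let $\hat\zeta_{kj}$ be
$$\log\Big\{\frac1k\sum_{i=1}^k\exp(\zeta_j^{[i]})N_{ij}\Big\}$$
truncated to $[-A,A]$.

Let $\hat\zeta^{(n)}$ be the value of $\hat\zeta_k$ for the last tour completed by iteration $n$.

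**Theorem 3.** Assume (U1) and (U2). There is a constant $\Delta_*$ such that the following hold if $d(k_0)\ge\Delta_*$ for some $k_0$.

(i) For all $n$ and all $\phi$ with $|\phi|\le1$,
$$E(b_n^2)\le C\Delta_n,\qquad[E\{e_n^2(\phi)\}]^{1/2}\le C\Big(n^{-1/2}+\frac1n\sum_{k=1}^n\lambda^{\Delta_k}\Big).$$
Here $C$ depends only on $\pi$, $A$, $k_0$ and the constants in (U1) and (U2).

(ii) Suppose also that $\sum_{k\le n}\lambda^{\Delta_k}=o(\sqrt n)$. For bounded $\phi$, the variables $n_j^{1/2}\{\tilde E_j(\phi)-E_j(\phi)\}$ have the same centered normal limit as under the ideal chain. Moreover, $n^{1/2}(\hat\zeta^{(n)}-\zeta^*)$ has a centered normal limit. Its covariance matrix is the asymptotic covariance matrix, under the ideal chain, of
$$1\{L=j\}/\pi_j-1\{L=1\}/\pi_1,\qquad j=2,\ldots,m.$$

The last matrix is the asymptotic variance of the optimal binary recursion in Tan (2017, Theorem 1). Thus the tighter control costs no first-order efficiency relative to that recursion. Two choices of delay give the counterparts of Theorem 2 and Corollary 1.

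**Corollary 2.** Assume (U1) and (U2).

(i) For $d(k)=\min(\sqrt k,\Delta)$ with $\Delta\ge\Delta_*$, we have $E(b_n^2)\le C\Delta$ and $[E\{e_n^2(\phi)\}]^{1/2}\le C(n^{-1/2}+\lambda^\Delta)$ for $|\phi|\le1$, with $C$ independent of $\Delta$ and $n$.

(ii) For $d(k)=\min\{\sqrt k,\,a\log(1+k)\}$ with $2a\log(1/\lambda)>1$, we have $E(b_n^2)=O(\log n)$, and the conclusions of Theorem 3(ii) hold.

(iii) If (L) also holds, the augmented problems satisfy (U1) and (U2) with constants independent of $\rho$. Hence (i) and (ii), with those constants, apply to all of them simultaneously.

By (iii), the upper and lower bounds meet on the same problems. If $\lambda$ is unknown, any admissible $d$ with $d(k)/\log k\to\infty$, however slowly, satisfies Theorem 3(ii).

Some hidden memory is essential to the lower bound. If $\Psi_1$ draws exactly from $P_1$, the remainder $\beta_k$ in Lemma 2 below vanishes once $\Delta_k\ge2$. A bounded delay then gives both bounded $E(b_n^2)$ and root-$n$ averages. Section 4 shows that labels and density values cannot certify that one is in this situation.

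## 6 Conclusion

Flat-histogram control has an unavoidable cost in the accuracy of within-distribution averages. For label rules and uniformly mixing problems, the worst-case cost is $\exp\{-\Theta(b^2)\}$, whereas the usual recursion can pay order $b^{-2}$. Delayed adjustment achieves count deviations of order $\sqrt{\log n}$ together with the usual central limit theorems, and this order cannot be improved in general.

Several questions remain. We have not matched the constants in the exponent. The augmented kernels need not be reversible, and we do not know whether the lower bound holds within the class of reversible kernels. The finite-sample performance of delayed adjustment has also not been studied here.

## 7 Appendix

Constants $c$ and $C$ may change from line to line, and $\|\cdot\|_p$ denotes the $L^p$ norm.

**Proof of Theorem 1.** Write the state as $(X_t,z_t)$, and put $s_t=\sigma_{L_t}$. Let $\theta_t$ be the value of $(\zeta_2-\zeta_1)/2$ after iteration $t$, so that $\theta_t=\theta_{t-1}+\gamma_ts_t$. Put $v_t=\tanh\theta_t$, and define $u$ by $\tanh u=1/2$. By (1), the conditional mean of $s_{t+1}$ given the past is $\tanh(uX_t-\theta_t)$, and
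$$X_t\tanh(uX_t-\theta_t)-\frac12=-\frac34\,\frac{X_tv_t}{1-X_tv_t/2}.\tag{6}$$

*Step 1: fluctuating weights cause bias.* We have $E(s_{t+1}z_{t+1})=\{E(s_{t+1}X_t)-1/2\}/3$. Also $E(X_tv_t)=E(s_tv_t)/2$ for $t\ge1$, and $y/(1-y/2)\ge y+y^2/3$ for $|y|\le1$. Hence (6) gives
$$-8E(s_{t+1}z_{t+1})\ge E(s_tv_t)+\tfrac23E(v_t^2).$$
Let $G_t=\log\cosh\theta_t$ and $\omega_t=1/\gamma_{t+1}-1/\gamma_t=O(t^{\beta-1})$. Convexity gives $s_tv_t\ge(G_t-G_{t-1})/\gamma_t$. Summation by parts yields
$$\sum_{t=1}^{n-1}s_tv_t\ge-G_0/\gamma_1-\sum_{t=1}^{n-1}\omega_tG_t.$$
The last sum is zero if $\beta=0$. Otherwise we bound it as follows.

When $|\theta_{t-1}|>2$, the conditional mean of $s_t\operatorname{sign}(\theta_{t-1})$ is at most $-1/2$. It follows that
$$E\mathrm e^{|\theta_t|/4}\le(1-\gamma_t/16)E\mathrm e^{|\theta_{t-1}|/4}+C\gamma_t,$$
so these expectations are bounded. If $|\theta_t|\le1$, then $G_t\le v_t^2$. If $|\theta_t|>1$, then $G_t\le|\theta_t|$ and $v_t^2>1/2$. For large $t$, therefore,
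$$\omega_tG_t\le v_t^2/3+\omega_t|\theta_t|\,1\{|\theta_t|>1/(6\omega_t)\},$$
and the last term has summable expectation. Since $|\sum_{t\le n}s_tz_t|\le2ne_n(z)$, we obtain
$$16nE\{e_n(z)\}\ge\frac13\sum_{t=1}^{n-1}E(v_t^2)-C',\tag{7}$$
where $C'$ does not depend on $n$.

*Step 2: flatness requires fluctuating weights.* Let $h_t=\sum_{i\le t}s_i$, so that $|H_t|^2=h_t^2/2$. Put $B=E(b_n^2)$. Then $B\ge1/4$, because $h_t\ne0$ for odd $t$.

The process $y_t=h_t+s_t/3$ has increments $\frac43(s_{t+1}-s_t/4)$, of absolute value at least 1. By (6), their conditional mean given the first $t$ labels is at most $2|v_t|$ in absolute value. Thus
$$E(y_n^2)\ge n-1-4\sum_{t=1}^{n-1}E|y_tv_t|.$$
As $h_t$ moves by unit steps, $\sum_{t\le n}h_t^2\ge|h_n|^3/3$, and so $E(h_n^2)\le(6nB)^{2/3}$.

Suppose that $B<c\sqrt n$ with $c$ small. Then $E(y_n^2)\le n/4$ for large $n$. Since $\sum_{t\le n}E(y_t^2)\le5nB$, the Cauchy–Schwarz inequality gives $\sum_{t<n}E(v_t^2)\ge n/(320B)$. Substitute this in (7). Because $n/B>\sqrt n/c$, the constant $C'$ is absorbed for large $n$. ∎

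The proof of Theorem 2 uses a standard type of estimate for polynomials with bounded coefficients. See Borwein et al. (1999) for related inequalities.

**Lemma 1.** Let $G(\rho)=\sum_{s\ge0}r_s\rho^s$ be a polynomial with $|r_s|\le1$ and $\sum_{s<w}|r_s|\ge c_0>0$. Then $\log(4/|G|)\ge0$ on $[0,1/2]$ and, for an absolute constant $C$,
$$\int_0^{1/2}\log\frac4{|G(\rho)|}\,\mathrm d\rho\le C\log\frac{2^{w+2}}{c_0}.$$

*Proof.* By Cauchy's estimates, $|G(u_0)|\ge c_02^{-w}$ for some complex $u_0$ with $|u_0|=1/2$. On the disc of radius $3/4$ we have $|G|\le4$. Factoring out the Blaschke product for this disc writes $\log(4/|G|)$ as a nonnegative harmonic function plus a finite sum of Green functions $g(\cdot,v)$.

It suffices to show that each summand has integral over $[0,1/2]$ at most $C$ times its value at $u_0$. For the harmonic part, and for $g(\cdot,v)$ with $|v|\ge5/8$, this is Harnack's inequality in the disc of radius $5/8$. For $|v|<5/8$, the integral of $g(\cdot,v)$ is bounded above, and $g(u_0,v)$ is bounded below, by positive absolute constants. ∎

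**Proof of Theorem 2.** Write the state as $(X_t,z_t)$. Let $\mathcal G$ be generated by $(L_t,X_t)$, $t\le n$. These variables are independent of $\rho$, and they can be generated before $\rho$ and the $z_t$. Put
$$\kappa=\sum_j\pi_ja_j^2>0,\qquad h_t=\sum_{i=1}^ta_{L_i},\qquad\psi_t=\psi_{L_t}(X_{t-1},X_t),$$
with $h_0=0$ and $\psi_t=0$ for $t\le0$. By (4), $h_t$ is the inner product of $(a_j)$ and $H_t$, so $|h_t|\le|H_t|$. By (2), under any rule,
$$\psi_t=f(X_{t-1})-f(X_t)+D_t,\qquad t\ge1,\tag{8}$$
where the $D_t$ are martingale differences with $|D_t|\le3/2$. The pairing of (3) with (8) is in the spirit of the forward–backward martingale decomposition of Lyons & Zheng (1988).

For $s\ge0$, define
$$R_s=\frac1n\sum_{t=1}^nh_{t-1}\psi_{t-s},\qquad r_s=\frac1n\sum_{t=1}^na_{L_t}\psi_{t-s}.$$
Shifting the index of summation gives
$$R_{s+1}=R_s+r_s-h_n\psi_{n-s}/n.\tag{9}$$

We work on the $\mathcal G$-measurable event $\mathcal E=\{b_n\le b,\ e_n(f)\le\exp(-Cb^2)\}$, on which $|H_n|\le b\sqrt n$. We discard four further events, each of probability at most $\delta/4$. In this proof $C$ is the constant of the theorem, taken sufficiently large in terms of $m$, $\kappa$ and $\delta$.

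*Step 1: $R_0$ is large.* By (8) and summation by parts,
$$R_0=\frac1n\sum_{t=1}^na_{L_t}f(X_t)-\frac{h_nf(X_n)}n+\frac1n\sum_{t=1}^nh_{t-1}D_t.$$
The first term differs from $\kappa$ by at most $me_n(f)+|H_n|/n$. On $\mathcal E$, the last sum equals the martingale
$$\sum_{t=1}^nh_{t-1}D_t\,1\Big\{\sum_{i<t}h_i^2\le nb^2\Big\},$$
whose variance is at most $9nb^2/4$. By Chebyshev's inequality and $n\ge\exp(3Cb^2)$, we have $R_0\ge3\kappa/4$ on $\mathcal E$ outside a first discarded event.

*Step 2: some $R_s$ is small.* Let $w=\lceil448b^2/(\delta\kappa^2)\rceil$ and $W_t=\sum_{s=0}^{w-1}\psi_{t-s}$. By (8), $E(W_t^2)\le(1+\frac32\sqrt w)^2\le7w$. Outside a second discarded event, $n^{-1}\sum_tW_t^2\le28w/\delta$. Then on $\mathcal E$,
$$\frac1w\sum_{s=0}^{w-1}R_s=\frac1{wn}\sum_{t=1}^nh_{t-1}W_t\le b\Big(\frac{28}{w\delta}\Big)^{1/2}\le\frac\kappa4.$$
Thus $R_s\le\kappa/4$ for some $s<w$. Together with Step 1 and (9), this gives
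$$\sum_{s<w}|r_s|\ge\kappa/2-wb/\sqrt n\ge\kappa/4.$$

*Step 3: the binary coordinate detects the change.* The polynomial $G(\rho)=\sum_sr_s\rho^s$ has $\mathcal G$-measurable coefficients, and the two events discarded so far are also $\mathcal G$-measurable. Apply Lemma 1 and Markov's inequality conditionally on $\mathcal G$. Outside a third discarded event, $|G(\rho)|\ge\mathrm e^{-Kw}$, where $K$ depends only on $\kappa$ and $\delta$.

Given $\mathcal G$ and $\rho$, the sequence $z_t$ is a Markov chain with
$$E(z_t\mid\mathcal G,\rho)=\rho^tz_0+(1-\rho)\sum_{s\ge0}\rho^s\psi_{t-s},\qquad|\operatorname{cov}(z_t,z_{t+s}\mid\mathcal G,\rho)|\le2^{-s}.$$
Hence $S=n^{-1}\sum_ta_{L_t}z_t$ has conditional mean within $1/n$ of $(1-\rho)G(\rho)$, and conditional variance at most $3/n$. Outside a fourth discarded event,
$$me_n(z)\ge|S|\ge\tfrac12\mathrm e^{-Kw}-n^{-1}-\{12/(n\delta)\}^{1/2}.$$
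Since $w\le449b^2/(\delta\kappa^2)$ for $\delta\le1$, and $n\ge\exp(3Cb^2)$, the right side exceeds $m\exp(-Cb^2)$ when $C$ is large. ∎

**Proof of Corollary 1.** Write $e_n=\max\{e_n(f),e_n(z)\}$ and fix $\eta\in(0,1/3)$. The distribution of $b_n$ is the same for the original and augmented problems. For each $\delta$, apply Theorem 2 with $b^2=\eta C^{-1}\log n$. It follows that $P(e_n\le n^{-\eta})\to0$, where the probability is averaged over $\rho$.

Along a subsequence, the conditional probability given $\rho$ then tends to zero for almost every $\rho$. For those $\rho$, the sequence $n^{2\eta}e_n$ is not bounded in probability. Let $\eta$ decrease to zero through a countable set. ∎

We now prepare the proof of Theorem 3. For $\zeta\in\mathcal Z$, each jump probability (1) is at least a constant times its ideal value. By (U1), the length $\ell_k$ of tour $k$ has a geometric tail, uniformly in its weights and starting state.

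Write $\theta=\zeta-\zeta^*$. For a tour started from $P_1$ with fixed weights $\zeta$, Kac's formula for the set $\{L=1\}$ (Meyn & Tweedie 1993, Chapter 10) states that, for bounded $\varphi$,
$$E\sum_{t\in\text{tour}}\varphi(L_t,X_t)=\frac{\int\varphi\,\mathrm dp(\cdot;\zeta)}{p(L=1;\zeta)}=\sum_j\frac{\pi_j}{\pi_1}\mathrm e^{-\theta_j}E_j\{\varphi(j,\cdot)\}.\tag{10}$$
Taking $\varphi$ supported on label 1 shows that $P_1T_\zeta=P_1$.

Let $\mathcal F_k$ be the history through tour $k$, and put $\theta_k=\zeta^{[k]}-\zeta^*$. The next lemma uses the mixingale decomposition of McLeish (1975). It holds for any $\mathcal F_{k'}$-measurable weights $\zeta^{[k]}\in\mathcal Z$.

**Lemma 2.** Let $\xi_k$ be obtained by applying an $\mathcal F_{k'}$-measurable function to tour $k$ and its starting state. Suppose that this function has mean zero for a tour started from $P_1$ with weights $\zeta^{[k]}$. Suppose also that it is bounded by $A_k$ times the tour length, where $A_k$ is $\mathcal F_{k'}$-measurable. Then $\xi_k=\xi_k^\circ+\beta_k$, where $|\beta_k|\le CA_k\lambda^{\Delta_k}$ and, for $p\ge2$,
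$$\Big\|\max_{l\le k\le M}\Big|\sum_{i=l}^k\xi_i^\circ\Big|\Big\|_p\le C_p\Big(\sum_{i=l}^M\|A_i\|_p^2\Big)^{1/2}.\tag{11}$$

*Proof.* For $1\le s\le\Delta_k$, the weights of tours $k-s+1,\ldots,k$ are all $\mathcal F_{k-s}$-measurable. Thus $E(\xi_k\mid\mathcal F_{k-s})$ is a product of $s-1$ kernels $T_\zeta$ applied to a function with $P_1$-mean zero and supremum at most $CA_k$. By (U2),
$$|E(\xi_k\mid\mathcal F_{k-s})|\le CA_k\lambda^s.$$
Put $\beta_k=E(\xi_k\mid\mathcal F_{k'})$. Then
$$\xi_k^\circ=\sum_{s\ge0}1\{s<\Delta_k\}\{E(\xi_k\mid\mathcal F_{k-s})-E(\xi_k\mid\mathcal F_{k-s-1})\}.$$
For each $s$, the summands are martingale differences in $k$, with $L^p$ norms at most $C_p\lambda^s\|A_k\|_p$. Apply the Doob and Burkholder inequalities and sum over $s$. ∎

**Proof of Theorem 3.** Put $\eta_k=\Delta_k^{-1/2}$.

*Step 1: the free energy estimates.* By (10), Lemma 2 applies to $\xi_k=\mathrm e^{\theta_{kj}}N_{kj}-1$ with constant $A_k$. Before truncation, $\exp(\hat\zeta_{kj}-\zeta_j^*)=1+k^{-1}\sum_{i\le k}\xi_i$. Concavity gives $d(i)\ge d(k)i/k$ for $i\le k$, and hence $k^{-1}\sum_{i\le k}\lambda^{\Delta_i}\le C/d(k)$. Therefore
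$$|\hat\zeta_{kj}-\zeta_j^*|\le\frac Ck\Big|\sum_{i\le k}\xi_i^\circ\Big|+\frac C{d(k)}.$$

Use this at the index $k'$, for $k\ge k_0$. If $\Delta_*$ is large, then $k'\ge k/2$ and the second term is at most $\eta_k/8$. By (11) and $\eta_k\ge ck^{-1/4}$, the first term exceeds $\eta_k/8$ with probability at most $C_pk^{-p/4}$, for every $p\ge2$. Consequently there is a random index $J\ge k_0$, with $E(J^2)\le C$, such that
$$\max_j|\hat\zeta_{k'j}-\zeta_j^*|\le\eta_k/4\qquad\text{for all }k>J.\tag{12}$$

*Step 2: the counts.* Fix $j\ge2$ and suppress it in the notation. By (10), Lemma 2 applies to $\chi_i=N_i-\mathrm e^{-\theta_i}$. Write
$$h_i-h_{i-1}=\chi_i^\circ+u_i,\qquad u_i=\mathrm e^{-\theta_i}-1+\beta_i.$$
Always $|u_i|\le C$. For $i>J$, we have $|\beta_i|\le\eta_i/4$ if $\Delta_*$ is large. Then (5) and (12) give $|u_i|\le3\eta_i$. They also give $u_i\le-\eta_i/4$ if $h_{i'}>0$, and $u_i\ge\eta_i/4$ if $h_{i'}<0$.

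Fix $k$, and let $l$ be the last index at most $k$ with $h_l\le0$. For $l<i\le k$, either $h_{i'}>0$ or $i'\le l$. In the second case $i-l\le\Delta_i\le\Delta_k$, so $\eta_i\le(i-l)^{-1/2}$. The sum of $\eta_i$ over these exceptional indices is at most $2\sqrt{\Delta_k}$. Since $\eta_i\ge\eta_k$, we obtain
$$h_k\le CJ+8\sqrt{\Delta_k}+Q,\qquad Q=\max_{0\le v\le k}(S_v-\eta_kv/4),$$
where $S_v=\sum_{k-v<i\le k}\chi_i^\circ$. For $y\ge1/\eta_k$, split the range of $v$ dyadically and use (11) with $p=6$:
$$P(Q>y)\le\sum_{r\ge0}P\Big(\max_{v\le\min(k,\,2^{r+1}y/\eta_k)}|S_v|>2^ry/4\Big)\le C(\eta_ky)^{-3}.$$
Hence $E(Q^2)\le C\Delta_k$. The same argument bounds $-h_k$, and so $E(h_k^2)\le C\Delta_k$.

Restore the label index, with $h_{k1}=0$. The $j$th coordinate of $H_{\tau_k}$ is $(\pi_j/\pi_1)(h_{kj}-\sum_l\pi_lh_{kl})$. The first $n$ iterations lie in the first $n$ tours, so
$$nb_n^2\le C\sum_{k=1}^n\ell_k\Big(\max_j|h_{k-1,j}|+\ell_k\Big)^2.$$
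The conditional moments of $\ell_k$ given $\mathcal F_{k-1}$ are bounded. Thus $E(b_n^2)\le C\Delta_n$.

*Step 3: the errors.* Let $\xi_k$ be the sum of $1\{L_t=j\}\{\phi(X_t)-E_j(\phi)\}$ over tour $k$. By (10), it is centered for a tour started from $P_1$, whatever the weights. The corresponding sum over $t\le n$ is bounded in absolute value by
$$\max_{k\le n}\Big|\sum_{i\le k}\xi_i\Big|+2\max_{k\le n}\ell_k.$$
Lemma 2 and $\|\max_{k\le n}\ell_k\|_2\le C\log(1+n)$ complete the proof of (i).

*Step 4: the central limit theorems.* Under the hypothesis of (ii), $\Delta_k\to\infty$. By (12), the bounded sequence $\theta_k$ tends to zero almost surely.

Let $\varphi_\theta(l,x)$ be bounded, Lipschitz in $\theta$ uniformly in $(l,x)$, and centered under $p(\cdot;\zeta^*+\theta)$. Let $\xi_k$ be the sum of $\varphi_{\theta_k}$ over tour $k$. Let $F_\theta(x)$ be the mean of such a sum for a tour started at $x$ with weights $\zeta^*+\theta$. By (10) and (U2), the function $g=\sum_{s\ge0}T_{\zeta^*}^sF_0$ is bounded and satisfies $g-T_{\zeta^*}g=F_0$. Consider
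$$\xi_k+g(X_{\tau_k})-g(X_{\tau_{k-1}}).$$
Its conditional mean and variance given $\mathcal F_{k-1}$ have the form $M_{\theta_k}(X_{\tau_{k-1}})$ and $V_{\theta_k}(X_{\tau_{k-1}})$, where
$$M_\theta=F_\theta+T_{\zeta^*+\theta}\,g-g,\qquad M_0=0,\qquad E_1(M_\theta)=0.$$

The jump probabilities are Lipschitz in $\theta$. Tours from the same state with weights $\zeta^*+\theta$ and $\zeta^*$ can therefore be coupled to agree except with probability $C|\theta|$. By the Cauchy–Schwarz inequality and the moment bounds on tour lengths, $M_\theta$ and $V_\theta-V_0$ are uniformly $O(|\theta|^{1/2})$.

Lemma 2 with $A_k=C|\theta_k|^{1/2}$ now gives $\sum_{i\le k}M_{\theta_i}(X_{\tau_{i-1}})=o_p(\sqrt k)$. Applied to $V_0-E_1(V_0)$, the lemma also shows that the average conditional variance tends in probability to $E_1(V_0)$. Fourth moments are bounded, so the martingale central limit theorem yields
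$$k^{-1/2}\sum_{i\le k}\xi_i\to\mathrm N\{0,E_1(V_0)\}\quad\text{in distribution}.$$

By Step 2, $h_{kj}/k\to0$ and $\tau_k/k\to1/\pi_1$ in probability. Since the counts are monotone, $n_j/n\to\pi_j$ in probability. Inequality (11) allows us to replace $k=\lfloor\pi_1n\rfloor$ by the number $n_1$ of completed tours. The unfinished tour contributes $O_p(\log n)$. Thus the sum over $n$ iterations, divided by $\sqrt n$, tends to $\mathrm N\{0,\pi_1E_1(V_0)\}$.

The same argument applies to the ideal chain, for which $\theta_k=0$ and $h_{kj}/k\to0$ by Lemma 2. It gives the same limit. Joint limits follow by taking linear combinations.

For expectations, take $\varphi_\theta(l,x)=1\{l=j\}\{\phi(x)-E_j(\phi)\}$. For free energies, take
$$\varphi_\theta(l,x)=\mathrm e^{\theta_j}1\{l=j\}/\pi_j-1\{l=1\}/\pi_1.$$
With this choice, $\exp(\hat\zeta_{kj}-\zeta_j^*)-1=(\pi_1/k)\sum_{i\le k}\xi_i$ unless truncation occurs, and the probability of truncation tends to zero. The delta method proves (ii). ∎

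**Proof of Corollary 2.** For (i), take $k_0=\lceil\Delta_*^2\rceil$ and note that $\sum_{k\le n}\lambda^{\Delta_k}\le C+n\lambda^\Delta$. For (ii), the condition on $a$ gives $\sum_{k\le n}\lambda^{\Delta_k}=o(\sqrt n)$.

For (iii), condition (U1) involves only labels and the original state. To verify (U2), run two copies of the augmented chain for $s$ tours, one from a given state and one from the augmented version of $P_1$. Their $x$ coordinates can be coupled to agree after $\lfloor s/2\rfloor$ tours, except with probability $C_0\lambda^{\lfloor s/2\rfloor}$. Use common randomness afterwards. The binary coordinates agree after the first replacement, which has probability at least $1/2$ at each iteration. The total variation distance is therefore at most $C_0\lambda^{\lfloor s/2\rfloor}+2^{-\lfloor s/2\rfloor}$. ∎
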